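# The Price of Parameterizing First in Functional Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When the inner variable of a bilevel problem is a prediction function, the hypergradient can be estimated in two orders. One can train a network and differentiate through it, as implicit and unrolled differentiation do. One can also differentiate in function space and then learn the inner and adjoint functions, as FuncID does. The two orders agree for kernel methods. We determine how they compare for networks that learn features. First, implicit differentiation through wide norm-regularized networks is unambiguous and consistent. For targets of bounded network norm, its squared error with $n$ samples is $\tilde O(n^{-1/2})$ on average over the outer variable. Second, in high dimension no architecture or training algorithm improves this rate, and none is accurate at every outer value. Third, FuncID with the same networks, penalty and data has squared error $\tilde O(n^{-1})$ at every outer value. Parameterizing first therefore raises the sample complexity from $\varepsilon^{-2}$ to $\varepsilon^{-4}$ on average, and exponentially in the worst case.

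## 1 Introduction

In instrumental regression, model-based reinforcement learning and several other tasks, an outer parameter $\omega$ is chosen through its effect on a learned predictor. Petrulionyte, Mairal and Arbel (2024) formulated these tasks as functional bilevel problems:

$$
\min_{\omega\in\Omega}\ \mathcal F(\omega):=\mathbb E\big[\ell_{out}(\omega,h^\star_\omega(x),x,y)\big]
\quad\text{s.t.}\quad
h^\star_\omega=\arg\min_{h\in L_2}\ \mathbb E\big[\ell_{in}(\omega,h(x),x,y)\big].
\tag{FBO}
$$

The usual way to estimate $\nabla\mathcal F$ is *parametric*. One replaces $h$ by a network, trains it, and differentiates the result by approximate implicit differentiation (AID) or iterative differentiation (ITD). Petrulionyte et al. proposed the opposite order. Their method, FuncID, expresses $\nabla\mathcal F$ through an adjoint function and learns that function with a second network. They proved a convergence guarantee for FuncID and found that it outperforms AID and ITD in experiments.

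Two questions remained. Does differentiating a trained feature-learning network estimate $\nabla\mathcal F$ at all? Good predictions do not imply this: the predictor $h^\star_\omega+\delta\sin(\omega/\delta)$ is $\delta$-accurate and has the wrong derivative. And is the functional order better in principle, or could a better architecture or optimizer close the gap?

We answer both questions. In Section 2, we show that the Jacobian error of a trained model is equivalent, on average over $\omega$ and up to a remainder, to a computable *distortion*. In Section 3, we show that over-parameterization with a norm penalty makes the distortion nonpositive. This yields consistency and a rate for AID, at any depth. We also show that FuncID with the same networks achieves the square of that rate.

In Section 4, we prove a matching lower bound for every architecture and training algorithm. The reason is that differentiating a learner applies a linear smoother to the derivatives of the labels. That smoother cannot use a feature which the current labels do not reveal. Table 1 gives the resulting rates.

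| Squared error | Best parametric method | FuncID |
|---|---|---|
| Hypergradient at the worst $\omega$ | $\gtrsim 1$ | $\lesssim (\log d_x)/n$ |
| Hypergradient, averaged over an interval of length $\sigma$ | $\asymp\min\{1,\ \sigma^{-1}\sqrt{(\log d_x)/n}\}$ | $\lesssim (\log d_x)/n$ |
| Minimizer of a strongly convex $\mathcal F$ | $\asymp\sqrt{(\log d_x)/n}$ | $\lesssim (\log d_x)/n$ |

*Table 1: Rates when the data depend on a few of $d_x$ input coordinates, in the range of $n$ given in Corollary 4.4. The lower bound in the last row is in the oracle model of Theorem 4.3.*

**Related work on parametric and functional hypergradients.** Petrulionyte et al. (2024, Appendix F) show that the two gradients agree if the network has a full-rank Jacobian and represents $h^\star_\omega$ exactly for all nearby $\omega$. El Khoury et al. (2025) prove that the two orders commute in a reproducing kernel Hilbert space. El Khoury et al. (2026b) analyze the functional estimator in the neural tangent regime. El Khoury et al. (2026a) reach root-$n$ accuracy for squared losses by also learning the Jacobian and debiasing. We use a general-loss form of their score in the proof of Theorem 3.4.

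Analyses of AID and ITD, such as those of Grazzi et al. (2020), Bolte et al. (2021) and Arbel and Mairal (2022), concern derivatives of the parametric problem itself. So does the work on derivatives of convex estimators (Vaiter et al., 2017; Bertrand et al., 2020). We know of no earlier consistency theorem for AID toward $\nabla\mathcal F$ with feature-learning networks, and of no earlier statistical separation between the two orders.

**Origins of the techniques.** Viewing wide networks as convex models follows Neyshabur et al. (2015) and Bach (2017). Using monotonicity to turn weak convergence into strong convergence is classical for partial differential equations (Evans, 1990). Theorem 3.4 is a plug-in property of penalized estimators in the spirit of Shen (1997). The lower bounds extend the known weakness of linear estimators (Donoho and Johnstone, 1998; Daniely and Malach, 2020) to derivatives of nonlinear ones. They use a conditional form of the low-degree likelihood ratio (Hopkins, 2018) and the statistical query argument of Blum et al. (1994).

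## 2 A Theoretical Framework for Differentiating a Trained Model

### 2.1 Setting and assumptions

Let $\Omega=[-1,1]^d$ and let predictions $v$ be real. We observe $n\ge2$ independent samples $(x_i,y_i)$ from $\mathbb P$. Both levels use this sample, except in Theorem 3.3 and where Section 4 allows otherwise.

We write $\mathbb P_n$ for the sample mean, $\langle f,g\rangle_n=\mathbb P_n[fg]$, and $\|f\|_n^2=\langle f,f\rangle_n$. The empirical objectives are $\hat L_{in}(\omega,h)$ and $\hat L_{out}(\omega,h)$. The symbol $\partial_j$ is the total derivative in $\omega_j$. With $\psi:=\partial_v\ell_{in}$, the inner solution and the adjoint function are given by

$$
\mathbb E[\psi(\omega,h^\star_\omega(x),x,y)\mid x]=0,
\qquad
a^\star_\omega(x)=-\frac{\mathbb E[\partial_v\ell_{out}(\omega,h^\star_\omega(x),x,y)\mid x]}{\mathbb E[\partial_v\psi(\omega,h^\star_\omega(x),x,y)\mid x]}.
$$

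Assumptions (A) and (B) hold throughout Sections 2 and 3. Assumption (C) is used only where stated.

**(A) Losses.** The functions $\psi$ and $\ell_{out}$ are $C^3$ in $(\omega,v)$, and $\partial_v\psi\ge\mu>0$. Consider their partial derivatives of orders $0$ to $3$ with at most two differentiations in $\omega$. All are bounded by $B$ at $v=0$. Those with at least one differentiation in $v$, except $\partial_v\ell_{out}$, are bounded by $B$ everywhere.

**(B) Model.** $\mathcal B$ is a vector space of measurable functions of $x$, with a norm $\|\cdot\|_{\mathcal B}\ge\|\cdot\|_\infty$. Its unit ball is separable for $\|\cdot\|_\infty$, and the restriction of this ball to any finite set of inputs is closed.

**(C) Realizability.** For all $\omega$ and $j$, the functions $h^\star_\omega$, $\partial_jh^\star_\omega$, $\partial_j^2h^\star_\omega$, $a^\star_\omega$ and $\partial_ja^\star_\omega$ lie in $\mathcal B$ with norm at most $B$.

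The letter $C$ denotes constants that depend only on $\mu,B,d$. Let $\mathfrak R_n=\mathbb E\sup_{\|h\|_{\mathcal B}\le1}\frac1n\sum_i\epsilon_ih(x_i)$ be the Rademacher complexity of the model, where the $\epsilon_i$ are independent random signs. We fix $\lambda$ such that

$$
C_0\big(\mathfrak R_n+\sqrt{(\log n)/n}\big)\le\lambda\le1,
\tag{1}
$$

where $C_0=C_0(\mu,B,d)\ge1$ is large enough. We also fix a closed axis-parallel cube $U\subset\Omega$ of side $\sigma\le1$, and write $\operatorname{avg}_U$ for the average over $\omega\in U$. All upper bounds hold on a single event $\mathcal G$ of probability at least $1-1/n$, defined in Lemma B.1.

### 2.2 The Jacobian error and the distortion

Let $\omega\mapsto\hat h_\omega\in\mathcal B$ be any data-dependent family of predictors. Its residual is $r_\omega=\psi(\omega,\hat h_\omega(x),x,y)$. Define its Jacobian error and its distortion by

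$$
\mathcal E(\omega)=\sum_{j=1}^d\|\partial_j\hat h_\omega-\partial_jh^\star_\omega\|_n^2,
\qquad
\mathcal D(\omega)=\sum_{j=1}^d\langle\partial_jr_\omega,\partial_j\hat h_\omega\rangle_n .
$$

The first quantity involves the unknown $h^\star_\omega$. The second can be computed by automatic differentiation.

**Theorem 2.1 (Energy estimate).** *Suppose the values $\hat h_\omega(x_i)$ are Lipschitz in $\omega$ on $U$, with any constant. Then, on $\mathcal G$,*

$$
\tfrac\mu2\operatorname{avg}_U\mathcal E-\Delta\ \le\ \operatorname{avg}_U\mathcal D\ \le\ 2B\operatorname{avg}_U\mathcal E+\Delta,
$$

*where*

$$
\Delta=\frac C\sigma\sup_{\omega\in U}\Big(\|\hat h_\omega-h^\star_\omega\|_n+\|\hat h_\omega-h^\star_\omega\|_n^2+\lambda\|\hat h_\omega\|_{\mathcal B}\Big).
$$

The proof is in Appendix C. The theorem assumes neither optimality nor a convex model, so it also applies to finitely many gradient steps on a smooth network. For any learner with $\Delta\to0$, the Jacobian is consistent in mean square if and only if $\limsup\operatorname{avg}_U\mathcal D\le0$.

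To interpret $\mathcal D$, let $\theta_\omega$ be a differentiable branch of critical points of a smooth objective $\hat L_{in}(\omega,h_\theta)+\lambda\operatorname{pen}(\theta)$. Differentiating the optimality condition gives

$$
\mathcal D=-\sum_j(\partial_j\theta_\omega)^\top\Big(\mathbb P_n[r_\omega\,\partial_\theta^2h_\theta]+\lambda\,\partial_\theta^2\operatorname{pen}\Big)\partial_j\theta_\omega .
$$

The first matrix is the distortion term that Petrulionyte et al. isolated in the parametric Hessian. Theorem 2.1 shows that this term, together with the penalty, decides whether the parametric Jacobian is correct.

## 3 Hypergradients of Over-Parameterized Networks

### 3.1 Wide networks give an unambiguous hypergradient

Consider a parameterization $\theta\mapsto h_\theta\in\mathcal B$ on a Euclidean space, with a penalty $\operatorname{pen}(\theta)\ge\|h_\theta\|_{\mathcal B}$. We call it *wide* if every $h\in\mathcal B$ agrees on the sample with some $h_\theta$ such that $\operatorname{pen}(\theta)\le\|h\|_{\mathcal B}$. Appendix A verifies this for three models of finite width:

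1. two-layer ReLU networks with weight decay;
2. ReLU networks of any depth with the path norm;
3. weighted sums of copies of a bounded architecture.

All layers are trained. Define $G_{in}(\omega,\theta)=\hat L_{in}(\omega,h_\theta)+\lambda\operatorname{pen}(\theta)$ and $G_{out}(\omega,\theta)=\hat L_{out}(\omega,h_\theta)$. The corresponding problem in function space is

$$
\hat h_\omega\in\arg\min_{h\in\mathcal B}\ \hat L_{in}(\omega,h)+\lambda\|h\|_{\mathcal B}^p,
\qquad
\hat{\mathcal F}(\omega):=\hat L_{out}(\omega,\hat h_\omega).
\tag{2}
$$

We take $p=1$, except in Theorem 3.3. By Lemma B.2, $\hat{\mathcal F}$ is well defined and Lipschitz.

**Proposition 3.1 (No ambiguity).** *For a wide parameterization, every global minimizer $\theta$ of $G_{in}(\omega,\cdot)$ satisfies $G_{out}(\omega,\theta)=\hat{\mathcal F}(\omega)$. Suppose also that $G_{in}$ is definable in an o-minimal structure, for instance semialgebraic. Then, for almost every $\omega$ and every global minimizer $\theta$:*

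1. *A $C^1$ branch of global minimizers passes through $(\omega,\theta)$.*
2. *If the predictions and the penalty are $C^2$ near $\theta$, the AID system $\partial_\theta^2G_{in}\,u=-\partial_\theta G_{out}$ is solvable. Every solution satisfies $\partial_\omega G_{out}+\partial_{\omega,\theta}G_{in}\,u=\nabla\hat{\mathcal F}(\omega)$.*

The parametric hypergradient is therefore $\nabla\hat{\mathcal F}$, even when there are many minimizers and the Hessian is singular. All results of this section are proven in Appendix D.

### 3.2 Convergence guarantees for parametric differentiation

Let $\mathfrak a_n=\sup_{\omega\in\Omega}\inf_{g\in\mathcal B}\{\|g-h^\star_\omega\|_n^2+\lambda\|g\|_{\mathcal B}^p\}$ be the approximation error of the model.

**Theorem 3.2 (Consistency and rate of AID).** *On $\mathcal G$,*

$$
\operatorname{avg}_U\|\nabla\hat{\mathcal F}-\nabla\mathcal F\|^2\le C\sigma^{-1}\sqrt{\mathfrak a_n+\lambda}.
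$$

*In particular, for a fixed problem, model and cube, this error tends to zero in probability if $\mathcal B$ is dense in $L_2$ and $\lambda\to0$. Under (C), on $\mathcal G$,*

$$
\operatorname{avg}_U\|\nabla\hat{\mathcal F}-\nabla\mathcal F\|^2\le\frac{C\lambda}\sigma,
\qquad
\sup_\Omega|\hat{\mathcal F}-\mathcal F|\le C\lambda .
$$

The square is inside the average, so the unsmoothed hypergradient is accurate at most points of $U$. Consistency requires no smoothness in $x$ and no learned adjoint.

The fit in (2) need not be unique outside the sample. A strongly convex penalty removes this freedom and allows validation under a different distribution.

**Theorem 3.3 (Held-out outer objective).** *Assume (C) and take $p=2$. Suppose that $\mathcal B$ is complete and that, for some $\beta\in(0,1]$, all $g,h\in\mathcal B$ and all $t\in[0,1]$,*

$$
\|tg+(1-t)h\|_{\mathcal B}^2\le t\|g\|_{\mathcal B}^2+(1-t)\|h\|_{\mathcal B}^2-\beta t(1-t)\|g-h\|_{\mathcal B}^2 .
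$$

*Let $\mathbb Q$ be a distribution whose $x$-marginal has density at most $B$ with respect to that of $\mathbb P$. Then, on $\mathcal G$,*

$$
\operatorname{avg}_U\big\|\nabla_\omega\mathbb E_{\mathbb Q}[\ell_{out}(\omega,\hat h_\omega(x),x,y)]-\nabla_\omega\mathbb E_{\mathbb Q}[\ell_{out}(\omega,h^\star_\omega(x),x,y)]\big\|^2\le\frac{C\lambda}{\beta\sigma}.
$$

### 3.3 Convergence guarantees for FuncID

We now run FuncID with the same model, penalty and sample. With all losses evaluated at $\hat h_\omega$, set

$$
\hat a_\omega\in\arg\min_{a\in\mathcal B}\ \mathbb P_n\big[\tfrac12a^2\partial_v\psi+a\,\partial_v\ell_{out}\big]+\lambda\|a\|_{\mathcal B},
\qquad
\hat g_{\rm func}(\omega)=\mathbb P_n\big[\partial_\omega\ell_{out}+\hat a_\omega\,\partial_\omega\psi\big].
$$

**Theorem 3.4 (Rate of FuncID).** *Under (C), on $\mathcal G$,*

$$
\sup_{\omega\in\Omega}\|\hat g_{\rm func}(\omega)-\nabla\mathcal F(\omega)\|^2\le C\lambda^2 .
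$$

The analysis of Petrulionyte et al. bounds the squared bias by the sum of the inner and adjoint excess risks. Our bounds on the corresponding squared errors are only of order $\lambda$. The improvement to $\lambda^2$ comes from the optimality conditions of the two networks, which control the first-order error terms.

## 4 Application: Lower Bounds for Two-Stage Least Squares

### 4.1 Problem formulation

In two-stage least squares (2SLS), $x$ is an instrument, $t$ is a treatment, and the inner loss is $\frac12(v-f_\omega(t))^2$. At a given $\omega$, the inner learner sees

$$
W_\omega=\big((x_i,f_\omega(t_i))_{i\le n},\ \text{an independent random seed}\big).
$$

**Definition 4.1 (Parametric estimator).** A hypergradient estimator is *parametric* if it has the form

$$
\hat g(\omega)=\frac1{|I|}\sum_{i\in I}\Big[\partial_\omega\ell_{out}(\omega,v_i,x_i,y_i)+\partial_v\ell_{out}(\omega,v_i,x_i,y_i)\Big(b_i+\sum_{l=1}^nM_{il}\,\partial_\omega f_\omega(t_l)\Big)\Big].
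$$

Here the nonempty index set $I$, the predictions $v$, and the arrays $b$ and $M$ are arbitrary measurable functions of $(\omega,W_\omega)$.

The set $I$ allows both shared and held-out outer data. The definition places no restriction on architecture, regularization or computation. It includes:

- ITD through any training algorithm, where $M$ is the Jacobian of the predictions with respect to the labels;
- AID with any linear substitute for the inverse Hessian, such as a pseudo-inverse, a damped inverse, a Neumann series or a Gauss–Newton approximation;
- the linear variant of FuncID, whose adjoint reuses the inner features.

**The hard problems.** Fix a law for $x$ and orthogonal functions $\phi_1,\dots,\phi_N$ with values in $[-1,1]$ and $\mathbb E\phi_\nu^2=\gamma>0$. Set $\phi_0=0$. Under $\mathbb P_\nu$, the variable $z\in\{\pm1\}$ has conditional mean $\phi_\nu(x)$. The variable $u$ is independent of $(x,z)$, with density $\cos^2(\pi u/2)$ on $[-1,1]$. The treatment is $t=(u,z)$, the outcome is $z$, and $d=1$. For a given function $s$, set

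$$
f_\omega(t)=u+s(\omega)z,
\qquad
\ell_{out}=\tfrac12(v-z)^2+2\omega^2,
\qquad
\alpha=\frac1{2\pi}\sqrt{\frac{\log N}n}.
$$

Then $h^\star_\omega=s(\omega)\phi_\nu$ and $a^\star_\omega=(1-s(\omega))\phi_\nu$. The outer objectives are

$$
\mathcal F_0=\tfrac12+2\omega^2,
\qquad
\mathcal F_\nu=\mathcal F_0-\gamma s+\tfrac\gamma2s^2\quad(\nu\ge1).
\tag{3}
$$

### 4.2 Results

The results below are proven in Appendix E. The first uses a linear structural model with one parameter.

**Theorem 4.2 (Lower bound for hypergradients).** *Let $s(\omega)=\omega$ and $N\ge n^3$. For a parametric estimator, put $R_\nu(\omega)=\mathbb E_\nu|\hat g(\omega)-\mathcal F_\nu'(\omega)|^2$. Then*

$$
R_0(\omega)+\frac1N\sum_{\nu=1}^NR_\nu(\omega)\ge\frac{\gamma^2}{12}
\qquad\text{whenever }|\omega|\le\min\{\alpha,\tfrac12\}.
$$

*Consequently, for $U=[-\sigma/2,\sigma/2]$ with $\sigma\le1$,*

$$
\max_{0\le\nu\le N}\operatorname{avg}_UR_\nu\ \ge\ \frac{\gamma^2}{24}\min\Big\{1,\ \frac1{\pi\sigma}\sqrt{\frac{\log N}n}\Big\}.
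$$

An outer optimizer might try to avoid these errors by averaging runs, smoothing, or using only function values. The next result rules this out.

A *parametric query* specifies a point $\omega$ and a statistic $G$ with $\operatorname{Var}_0G\le n^2$. The statistic is either a parametric hypergradient or the empirical outer loss of predictions computed from $(\omega,W_\omega)$. The answer is $\mathbb EG$, up to an arbitrary error of at most $1/n$. The learner may change from one query to the next.

**Theorem 4.3 (Lower bound for outer optimization).** *Let $\gamma=1$, $N\ge n^{12}$, $\alpha\le\frac12$ and $s(\omega)=\alpha\sin(\omega/\sqrt\alpha)$. Then $\frac52\le\mathcal F_\nu''\le6$ for all $\nu$. Consider any randomized algorithm that accesses the problem through at most $N^{1/4}/4$ adaptive parametric queries and returns $\hat\omega$. There are an index $\nu$ and admissible answers such that, with probability at least $\frac14$,*

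$$
|\hat\omega-\arg\min\mathcal F_\nu|^2\ge\alpha/144 .
$$

We now match the upper and lower bounds on a standard benchmark for feature learning. Fix $k\ge1$, a depth $L\ge2$, and constants $\mu\le1$ and $B\ge4$. Let $x$ be uniform on $\{\pm1\}^{d_x}$ with $d_x>k$. Let $\mathcal J$ be the class of 2SLS problems with $d=1$ that satisfy (A), whose losses do not depend directly on $x$, and in which the law of $y$ given $x$ depends on at most $k$ unknown coordinates.

**Corollary 4.4 (Sharp rates).** *There are constants $c_1,C_1>0$, depending only on $k,L,\mu,B$, with the following property. Suppose $C_1\log d_x\le n\le\binom{d_x}k^{1/3}$. Put $\delta=\sqrt{(\log d_x)/n}$ and $U=[-\sigma/2,\sigma/2]$. Use wide ReLU networks of depth $L$ with the path norm and the smallest $\lambda$ allowed by (1).*

1. *On every problem in $\mathcal J$,*
$$
\mathbb E\operatorname{avg}_U|\hat{\mathcal F}'-\mathcal F'|^2\le C_1\min\{1,\delta/\sigma\},
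\qquad
\mathbb E\sup_\Omega|\hat g_{\rm func}-\mathcal F'|^2\le C_1\delta^2 .
$$
2. *Every parametric estimator satisfies*
$$
\sup_{\mathcal J}\mathbb E\operatorname{avg}_U|\hat g-\mathcal F'|^2\ge c_1\min\{1,\delta/\sigma\},
\qquad
\sup_{\mathcal J}\mathbb E|\hat g(0)-\mathcal F'(0)|^2\ge\tfrac1{24}.
$$
*The same holds for $\hat{\mathcal F}'$.*

3. *Consider the problems in $\mathcal J$ with $\mathcal F''\ge1$, and let $\omega^\star$ minimize $\mathcal F$ on $\Omega$. On $\mathcal G$, every minimizer of $\hat{\mathcal F}$ is within squared distance $C_1\delta$ of $\omega^\star$. Projected gradient descent with $\hat g_{\rm func}$ reaches squared distance $C_1\delta^2$ in $O(\log n)$ steps. If $n^{12}\le\binom{d_x}k$, no algorithm of the kind in Theorem 4.3, with $N=\binom{d_x}k$, guarantees squared distance below $c_1\delta$ with probability above $\frac34$.*

In this range, root-mean-square accuracy $\varepsilon$ on a unit interval costs the best parametric method $\Theta(\varepsilon^{-4}\log d_x)$ samples. FuncID needs $O(\varepsilon^{-2}\log d_x)$. For small constant accuracy at a prescribed point, a parametric method needs $\Omega(d_x^{k/3})$ samples, while FuncID needs $O(\log d_x)$.

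**Remark 4.5 (Fixed input dimension).** The gap persists as $n\to\infty$ for uniform inputs on $[0,1]^{d_x}$ with $d_x\ge50$ fixed. Over problems satisfying (A) and (C) for the path norm, with $B$ a large enough constant, every parametric estimator has worst-case mean squared error $\Omega(n^{-1/2-24/(d_x-1)})$ on $[-\frac12,\frac12]$. FuncID has squared error $O((\log n)/n)$.

## 5 Discussion and concluding remarks

The functional approach was motivated by the ambiguity of over-parameterized inner problems. For wide norm-regularized networks, that ambiguity disappears at almost every outer value, and width is what gives the distortion its favorable sign. The advantage of FuncID that remains is statistical. Its adjoint network can learn features that the inner labels do not yet reveal, and no derivative of the inner learner can do so.

The results have limits. Predictions are scalar, and the constants depend on the outer dimension. Section 3 concerns global minimizers and does not analyze training dynamics. Definition 4.1 excludes penalty methods, truncated conjugate gradients, and learners that remember labels from earlier outer iterations. Warm starts do not help when a wide network is trained to optimality, since $\hat{\mathcal F}$ does not depend on the initialization.

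For deep networks with ordinary weight decay, the induced penalty need not be convex. Theorem 2.1 reduces consistency of their Jacobians, along Lipschitz branches, to a bound on the average distortion. Proving such a bound remains open.

## References

- M. Arbel and J. Mairal. Non-convex bilevel games with critical point selection maps. *NeurIPS*, 2022.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
- K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- Y. Benyamini and J. Lindenstrauss. *Geometric Nonlinear Functional Analysis*. AMS, 2000.
- Q. Bertrand, Q. Klopfenstein, M. Blondel, S. Vaiter, A. Gramfort and J. Salmon. Implicit differentiation of Lasso-type models for hyperparameter optimization. *ICML*, 2020.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
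- J. Bolte, T. Le, E. Pauwels and A. Silveti-Falls. Nonsmooth implicit differentiation for machine-learning and optimization. *NeurIPS*, 2021.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- A. Daniely and E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.
- D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- F. El Khoury, E. Pauwels, S. Vaiter and M. Arbel. Learning theory for kernel bilevel optimization. *NeurIPS*, 2025.
- F. El Khoury, H. Zenati, N. Kallus, M. Arbel and A. Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341, 2026a.
- F. El Khoury, E. Pauwels, S. Vaiter and M. Arbel. On generalization in bilevel least squares with overparameterized neural networks. arXiv:2611.10803, 2026b.
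- L. C. Evans. *Weak Convergence Methods for Nonlinear Partial Differential Equations*. AMS, 1990.
- R. Grazzi, L. Franceschi, M. Pontil and S. Salzo. On the iteration complexity of hypergradient computation. *ICML*, 2020.
- S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell, 2018.
- B. Neyshabur, R. Tomioka and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- I. Petrulionyte, J. Mairal and M. Arbel. Functional bilevel optimization for machine learning. *NeurIPS*, 2024. arXiv:2403.20233.
- X. Shen. On methods of sieves and penalization. *Ann. Statist.*, 1997.
- S. Vaiter, C. Deledalle, J. Fadili, G. Peyré and C. Dossal. The degrees of freedom of partly smooth regularizers. *Ann. Inst. Statist. Math.*, 2017.

## A Examples of Models

In the first three examples, $\|\cdot\|_{\mathcal B}$ is the gauge of the convex hull of a symmetric set of atoms. The atoms are bounded by $1$, and their restrictions to any finite set form a compact set. This gives (B). By Carathéodory's theorem, each element of the hull agrees on the sample with a convex combination of $n+1$ atoms. This gives wideness.

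**Two-layer networks with weight decay.** For $\|x\|_2\le1$, take the atoms $\pm(w^\top x)_+$ with $\|w\|_2=1$. The parameterization is $h_\theta=\sum_{m\le n+1}b_m(w_m^\top x)_+$, with $\operatorname{pen}=\frac12\sum_m(b_m^2+\|w_m\|_2^2)$. This penalty is at least $\sum_m|b_m|\|w_m\|_2$, with equality after rescaling each neuron. The contraction inequality gives $\mathfrak R_n\le2/\sqrt n$.

**Deep networks with the path norm.** For $x\in[-1,1]^{d_x}$, let $\mathcal K_1$ be the convex hull of $\pm1$ and the signed coordinate functions. Let $\mathcal K_{l+1}$ be the convex hull of $\pm1$ and the functions $\pm(h)_+$ with $h\in\mathcal K_l$. The norm is the gauge of $\mathcal K_L$.

The penalty sums the absolute products of the weights over all paths from an input or a bias to the output. By induction on the depth, it dominates the norm. Applying Carathéodory's theorem at each unit shows that width $(n+1)^{L-1}$ suffices. Contraction gives $\mathfrak R_n(\mathcal K_{l+1})\le2\mathfrak R_n(\mathcal K_l)+n^{-1/2}$. Hence $\mathfrak R_n\le C_L\sqrt{\log(2d_x)/n}$, where $C_L$ depends only on $L$.

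**Sums of copies of an architecture.** Let $\{\phi(\cdot,w)\}_w$ be bounded by $1$ and compact for $\|\cdot\|_\infty$. Take $h_\theta=\sum_{m\le n+1}b_mc_m\phi(\cdot,w_m)$ and $\operatorname{pen}=\frac12\sum_m(b_m^2+c_m^2)$. Then $\mathfrak R_n$ is the complexity of the atoms $\pm\phi(\cdot,w)$. If $\phi$ is $C^2$ in $w$, the smoothness condition of Proposition 3.1 holds everywhere.

**A model for Theorem 3.3.** Given $K\ge3$ features $\phi_m$ bounded by $1$, set $\beta=1/\log K$ and

$$
\|h\|_{\mathcal B}=\mathrm e\cdot\min\Big\{\|b\|_{1+\beta}:h=\sum_mb_m\phi_m\Big\}.
$$

This norm is within a factor $\mathrm e$ of the $\ell_1$ norm, so it still favors sparse sets of features. The convexity inequality of Theorem 3.3 holds for $\ell_{1+\beta}$ (Ball et al., 1994) and passes to quotient norms.

## B Preliminary Results

By (A), $|h^\star_\omega|\le B/\mu$. The implicit function theorem shows that $h^\star_\omega(x)$ and $a^\star_\omega(x)$ are $C^2$ in $\omega$, with values and derivatives bounded by $C$. The same holds for $\mathcal F$ and for

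$$
\xi_\omega=\psi,\qquad \zeta_\omega=\partial_v\ell_{out}+a^\star_\omega\,\partial_v\psi,
\qquad\text{both evaluated at }v=h^\star_\omega(x).
$$

These two functions have conditional mean zero given $x$ for every $\omega$, and so do their derivatives in $\omega$. We write $\mathcal F_n(\omega)=\hat L_{out}(\omega,h^\star_\omega)$ and $\|\eta\|_*=\sup_{\|h\|_{\mathcal B}\le1}\langle\eta,h\rangle_n$. We often omit the index $\omega$, and we set

$$
e=\hat h-h^\star,\qquad q=r-\xi,\qquad c=\partial_v\psi(\omega,\hat h(x),x,y)\in[\mu,B].
$$

**Lemma B.1 (The event $\mathcal G$).** *With probability at least $1-1/n$, the following hold for all $\omega\in\Omega$, all $j$ and all $g\in\mathcal B$:*

$$
\|\xi\|_*,\ \|\partial_j\xi\|_*,\ \|\zeta\|_*,\ \|\partial_j\zeta\|_*,\ \operatorname{avg}_U\|\partial_j^2\xi\|_*\ \le\ \lambda/2,
\tag{4}
$$

$$
|\mathcal F_n-\mathcal F|\le\lambda,\qquad|\partial_j\mathcal F_n-\partial_j\mathcal F|\le\lambda,
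\tag{5}
$$

$$
\|g\|_{L_2(\mathbb P)}^2\le\|g\|_n^2+\lambda\|g\|_{\mathcal B}^2 .
\tag{6}
$$

*Proof.* Fix $\omega$. Consider the left sides of (4) and (5), and $\sup_{\|g\|_{\mathcal B}\le1}(\|g\|_{L_2}^2-\|g\|_n^2)$. By symmetrization and contraction, each has expectation at most $C(\mathfrak R_n+n^{-1/2})$. Changing one sample changes each by at most $C/n$. By the bounded differences inequality, each exceeds its mean by $C\sqrt{t/n}$ with probability at most $\mathrm e^{-t}$ (see Boucheron et al., 2013, for these three tools).

Take a union bound over a grid of $\Omega$ of mesh $1/n$, with $t=C\log n$. The quantities that depend on $\omega$ are $C$-Lipschitz, so the bounds extend to all of $\Omega$. The claim follows from (1). ∎

**Lemma B.2 (Properties of the penalized fit).** *Let $p\in\{1,2\}$. Problem (2) has a solution, and its values on the sample are unique. For every sample and all $\omega,\tilde\omega\in\Omega$,*

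$$
\langle r_\omega-r_{\tilde\omega},\hat h_\omega-\hat h_{\tilde\omega}\rangle_n\le0,
\qquad
\|\hat h_\omega\|_n\le C,
\qquad
\|\hat h_\omega-\hat h_{\tilde\omega}\|_n\le C\|\omega-\tilde\omega\| .
\tag{7}
$$

*In particular, $\hat{\mathcal F}$ is $C$-Lipschitz. On $\mathcal G$,*

$$
\|e\|_n^2+\lambda\|\hat h\|_{\mathcal B}\le C(\mathfrak a_n+\lambda).
\tag{8}
$$

*Under (C), on $\mathcal G$,*

$$
\|e\|_n^2\le C\lambda,\qquad\|\hat h\|_{\mathcal B}\le C,\qquad\|r\|_*+\|q\|_*\le C\lambda .
\tag{9}
$$

*Proof.* **Existence.** By (B), the smallest $\mathcal B$-norm of a function with given sample values is attained. It defines a norm on a subspace of $\mathbb R^n$. So (2) is a finite-dimensional strongly convex problem in the sample values. Its optimality condition is

$$
\langle r,\hat h-g\rangle_n\le\lambda\big(\|g\|_{\mathcal B}^p-\|\hat h\|_{\mathcal B}^p\big)\qquad\text{for all }g\in\mathcal B.
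\tag{10}
$$

**Deterministic bounds.** Add (10) at $\omega$ with $g=\hat h_{\tilde\omega}$ to (10) at $\tilde\omega$ with $g=\hat h_\omega$. This gives the first inequality in (7). Taking $g=0$ gives $\langle r,\hat h\rangle_n\le0$, and hence $\mu\|\hat h\|_n^2\le B\|\hat h\|_n$. Strong convexity and the first inequality then give

$$
\mu\|\hat h_\omega-\hat h_{\tilde\omega}\|_n^2\le\big\langle\psi(\tilde\omega,\hat h_{\tilde\omega})-\psi(\omega,\hat h_{\tilde\omega}),\ \hat h_\omega-\hat h_{\tilde\omega}\big\rangle_n .
$$

Since $\|\partial_\omega\psi\|\le C(1+|v|)$, the Lipschitz bound follows. The first derivatives of $\ell_{out}$ also grow at most linearly in $v$, so $\hat{\mathcal F}$ is $C$-Lipschitz.

**Statistical bounds.** Compare the objective at $\hat h$ and at any $g\in\mathcal B$, expanding both losses around $h^\star$:

$$
\tfrac\mu2\|e\|_n^2+\lambda\|\hat h\|_{\mathcal B}^p\le\tfrac B2\|g-h^\star\|_n^2+\lambda\|g\|_{\mathcal B}^p+\langle\xi,g-\hat h\rangle_n .
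$$

By (4) and the inequality $t\le1+t^p$, the last term is at most $\frac\lambda2(2+\|g\|_{\mathcal B}^p+\|\hat h\|_{\mathcal B}^p)$. This proves (8).

Under (C), $\mathfrak a_n\le C\lambda$, which gives the first two bounds in (9). Applying (10) to $\hat h\pm tg$ and letting $t\downarrow0$ gives $\|r\|_*\le p\lambda\|\hat h\|_{\mathcal B}^{p-1}\le C\lambda$. Finally, $\|q\|_*\le\|r\|_*+\|\xi\|_*$. ∎

## C Proof of the Energy Estimate

*Proof of Theorem 2.1.* Fix $j$ and write a prime for $\partial_j$. The identities below hold for almost every $\omega$.

**Derivative of the residual.** By the chain rule, $q'=ce'+\kappa$, where

$$
\kappa=\partial_{\omega_j}\psi(\omega,\hat h)-\partial_{\omega_j}\psi(\omega,h^\star)+\big(\partial_v\psi(\omega,\hat h)-\partial_v\psi(\omega,h^\star)\big)h^{\star\prime}.
$$

By (A), $|q|+|\kappa|\le C|e|$ pointwise.

**An exact identity.** Since $r=q+\xi$ and $\hat h=e+h^\star$,

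$$
\langle r',\hat h'\rangle_n=\langle q',e'\rangle_n+\langle q',h^{\star\prime}\rangle_n+\langle\xi',\hat h'\rangle_n .
$$

Set $\Theta=\langle q,h^{\star\prime}\rangle_n+\langle\xi',\hat h\rangle_n$. The product rule gives

$$
\langle r',\hat h'\rangle_n=\langle e',ce'\rangle_n+\langle\kappa,e'\rangle_n+\Theta'-\langle q,h^{\star\prime\prime}\rangle_n-\langle\xi'',\hat h\rangle_n .
\tag{11}
$$

**Averaging.** The first term on the right lies between $\mu\|e'\|_n^2$ and $B\|e'\|_n^2$. The second is at most $\frac\mu2\|e'\|_n^2+C\|e\|_n^2$ in absolute value. The function $\Theta$ is Lipschitz, so integrating along the $j$-th coordinate gives

$$
|\operatorname{avg}_U\Theta'|\le2\sigma^{-1}\sup_U|\Theta| .
$$

The terms involving $\xi'$ and $\xi''$ are controlled by (4). Averaging (11) and summing over $j$ proves both inequalities of the theorem, with $\Delta$ replaced by

$$
\Delta_0=\frac C\sigma\sup_{\omega\in U,\,j}\Big(\|e\|_n^2+|\langle q,\partial_jh^\star\rangle_n|+|\langle q,\partial_j^2h^\star\rangle_n|+\lambda\|\hat h\|_{\mathcal B}\Big).
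\tag{12}
$$

Both inner products are at most $C\|e\|_n$, which concludes the proof. ∎

## D Proofs of the Upper Bounds

### D.1 Proof of Proposition 3.1

**Reduction to function space.** By wideness, $G_{in}(\omega,\cdot)$ and (2) have the same minimum. If $\theta$ is a global minimizer, then $h_\theta$ solves (2) and $\operatorname{pen}(\theta)=\|h_\theta\|_{\mathcal B}$. Uniqueness of the fitted values gives $G_{out}(\omega,\theta)=\hat{\mathcal F}(\omega)$.

**Existence of branches.** The set of pairs $(\omega,\theta)$ with $\theta$ a global minimizer is definable. For any finite $m$, a definable set is a finite union of $C^m$ manifolds (van den Dries and Miller, 1996). Take $m$ larger than the ambient dimension. By Sard's theorem, almost every $\omega$ is a regular value of the projection from each of these manifolds to $\mathbb R^d$. At such an $\omega$, the projection has a local $C^1$ section through each point of the fiber. This is the required branch.

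**Solvability.** Let $H=\partial_\theta^2G_{in}$, and let $J$ be the Jacobian of $\theta\mapsto(h_\theta(x_i))_i$. Strong convexity and (10) give

$$
G_{in}(\omega,\tilde\theta)-G_{in}(\omega,\theta)\ge\tfrac\mu2\|h_{\tilde\theta}-h_\theta\|_n^2\qquad\text{for all }\tilde\theta .
$$

Hence $H\succeq\frac\mu nJ^\top J$, so $\ker H\subset\ker J$. The vector $\partial_\theta G_{out}$ lies in the range of $J^\top$, and therefore in the range of $H$.

**Value of the hypergradient.** Along the branch, $H\,\partial_j\theta_\omega+\partial_{\omega_j,\theta}G_{in}=0$. For any solution $u$ of the AID system,

$$
(\partial_{\omega_j,\theta}G_{in})^\top u=-(\partial_j\theta_\omega)^\top Hu=(\partial_j\theta_\omega)^\top\partial_\theta G_{out}.
$$

The chain rule for $\hat{\mathcal F}(\omega)=G_{out}(\omega,\theta_\omega)$ concludes the proof. ∎

### D.2 Proof of Theorem 3.2

**Gradients.** The first inequality in (7) gives $\mathcal D\le0$ almost everywhere. The proof of Theorem 2.1 therefore gives $\operatorname{avg}_U\mathcal E\le C\Delta_0$. Moreover,

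$$
\begin{aligned}
\partial_j\hat{\mathcal F}-\partial_j\mathcal F_n
={}&\mathbb P_n\big[\partial_{\omega_j}\ell_{out}(\hat h)-\partial_{\omega_j}\ell_{out}(h^\star)\big]
+\langle\partial_v\ell_{out}(\hat h)-\partial_v\ell_{out}(h^\star),\partial_jh^\star\rangle_n\\
&+\langle\partial_v\ell_{out}(\hat h),\partial_je\rangle_n .
\end{aligned}
$$

By (A), (5) and (7), it follows that

$$
\|\nabla\hat{\mathcal F}-\nabla\mathcal F\|^2\le C(\mathcal E+\|e\|_n^2+\lambda^2).
$$

Taking $g=0$ shows that $\mathfrak a_n\le C$. Thus (8) gives $\Delta_0\le C\sigma^{-1}\sqrt{\mathfrak a_n+\lambda}$. Under (C), inserting (9) into (12) gives $\Delta_0\le C\lambda/\sigma$. Both gradient bounds follow.

**Consistency.** Fix $\varepsilon>0$ and a finite $\varepsilon$-net of $\Omega$. At each point of the net, choose $g\in\mathcal B$ within $\varepsilon$ of $h^\star_\omega$ in $L_2$. The map $\omega\mapsto h^\star_\omega$ is $C$-Lipschitz for $\|\cdot\|_\infty$. The law of large numbers and $\lambda\to0$ then give $\limsup_n\mathfrak a_n\le C\varepsilon^2$ almost surely. Hence $\mathfrak a_n\to0$.

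**Values.** We have $\partial_v\ell_{out}(h^\star)=\zeta-a^\star\partial_v\psi(h^\star)$ and $q=\partial_v\psi(h^\star)e+O(e^2)$. Taylor's formula gives

$$
\hat{\mathcal F}-\mathcal F_n=\langle\zeta,e\rangle_n-\langle q,a^\star\rangle_n+O(\|e\|_n^2).
$$

Under (C), each term is $O(\lambda)$ by (4) and (9). We conclude with (5). ∎

### D.3 Proof of Theorem 3.3

With the strongly convex penalty, (10) holds with the extra term $-\lambda\beta\|g-\hat h\|_{\mathcal B}^2$ on its right side. Therefore

$$
2\lambda\beta\|\hat h_\omega-\hat h_{\tilde\omega}\|_{\mathcal B}^2\le-\langle r_\omega-r_{\tilde\omega},\hat h_\omega-\hat h_{\tilde\omega}\rangle_n\le C\|\omega-\tilde\omega\|^2 .
$$

The space $\mathcal B$ is complete and uniformly convex, hence reflexive. A Lipschitz map from $\Omega$ into a reflexive Banach space is differentiable almost everywhere (Benyamini and Lindenstrauss, 2000). Passing to derivatives gives $\mathcal D\le-2\lambda\beta\sum_j\|\partial_j\hat h\|_{\mathcal B}^2$.

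As before, $\Delta_0\le C\lambda/\sigma$. The energy estimate now yields

$$
\operatorname{avg}_U\Big(\mathcal E+\lambda\beta\sum_j\|\partial_j\hat h\|_{\mathcal B}^2\Big)\le C\lambda/\sigma .
$$

Apply (6) to $e$ and to $\partial_je$, which lie in $\mathcal B$ by (C). This gives

$$
\|e\|_{L_2(\mathbb P)}^2\le C\lambda,
\qquad
\operatorname{avg}_U\|\partial_je\|_{L_2(\mathbb P)}^2\le C\lambda/(\beta\sigma).
$$

The same bounds hold in $L_2(\mathbb Q)$, up to the factor $B$. Differentiability in $\mathcal B$ implies differentiability for $\|\cdot\|_\infty$, and $\|\hat h\|_\infty\le C$. The gradient decomposition of Appendix D.2, with $\mathbb Q$ in place of $\mathbb P_n$, concludes the proof. ∎

### D.4 Proof of Theorem 3.4

Fix $\omega$ and $j$, and write a prime for $\partial_j$.

**Error of the adjoint.** The minimizer $\hat a$ exists by the argument of Lemma B.2. Put $f=\hat a-a^\star$ and $\tilde r=c\hat a+\partial_v\ell_{out}(\hat h)$. Then $\tilde r=\zeta+cf+\tilde\kappa$, with $|\tilde\kappa|\le C|e|$. Optimality of $\hat a$ gives

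$$
\|\tilde r\|_*\le\lambda,
\qquad
\langle\tilde r,f\rangle_n\le\lambda(\|a^\star\|_{\mathcal B}-\|\hat a\|_{\mathcal B}).
$$

Using (4), we obtain

$$
\mu\|f\|_n^2+\tfrac\lambda2\|\hat a\|_{\mathcal B}\le\tfrac{3\lambda}2\|a^\star\|_{\mathcal B}+C\|e\|_n\|f\|_n .
$$

By (9), $\|f\|_n^2\le C\lambda$ and $\|f\|_{\mathcal B}\le C$.

**A corrected score.** For each sample and all real $v,a$, define

$$
\Gamma(v,a)=\partial_{\omega_j}\ell_{out}(v)+a\,\partial_{\omega_j}\psi(v)+h^{\star\prime}\big(\partial_v\ell_{out}(v)+a\,\partial_v\psi(v)\big)+a^{\star\prime}\psi(v).
$$

By (C), (4), (9) and the bound on $\|\tilde r\|_*$,

$$
\mathbb P_n\Gamma(\hat h,\hat a)=[\hat g_{\rm func}]_j+\langle\tilde r,h^{\star\prime}\rangle_n+\langle r,a^{\star\prime}\rangle_n=[\hat g_{\rm func}]_j+O(\lambda),
$$

$$
\mathbb P_n\Gamma(h^\star,a^\star)=\mathcal F_n'+\langle\xi',a^\star\rangle_n+\langle\xi,a^{\star\prime}\rangle_n=\mathcal F_n'+O(\lambda).
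$$

**Expansion of the score.** Direct differentiation shows that $\partial_v\Gamma(h^\star,a^\star)=\zeta'$ and $\partial_a\Gamma(h^\star,a^\star)=\xi'$. The function $\Gamma$ is affine in $a$. By (A), both $\partial_v^2\Gamma(\cdot,a^\star)$ and $\partial_v\partial_a\Gamma$ are bounded. Hence

$$
\mathbb P_n\big[\Gamma(\hat h,\hat a)-\Gamma(h^\star,a^\star)\big]=\langle\zeta',e\rangle_n+\langle\xi',f\rangle_n+O\big(\|e\|_n^2+\|e\|_n\|f\|_n\big).
$$

The functions $e$ and $f$ have $\mathcal B$-norm at most $C$, so the right side is $O(\lambda)$ by (4) and the bounds on $\|e\|_n$ and $\|f\|_n$. Together with (5), this gives $|[\hat g_{\rm func}]_j-\partial_j\mathcal F|\le C\lambda$, uniformly in $\omega$. ∎

## E Proofs of the Lower Bounds and Sharp Rates

### E.1 Statistics of degree two

Fix $\omega$, and write $s=s(\omega)$ and $W=W_\omega$. We say that a statistic has *degree two* if it is a polynomial of degree at most two in $z_1,\dots,z_n$ whose coefficients are measurable functions of $W$.

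In the hard problems, $\partial_v\ell_{out}=v_i-z_i$ and $\partial_\omega f_\omega(t_l)=s'(\omega)z_l$. So every parametric hypergradient has degree two. The same is true of the empirical outer loss of predictions computed from $W$.

**Lemma E.1.** *If $|s|\le\alpha$ and $G$ has degree two with $\mathbb E_0G^2<\infty$, then*

$$
\sum_{\nu=1}^N(\mathbb E_\nu G-\mathbb E_0G)^2\le n^2N^{1/4}\operatorname{Var}_0G .
$$

*Proof.* **Information in one label.** Let $\tau_i=u_i+sz_i$ and $m_i=\mathbb E_0[z_i\mid\tau_i]$. Put $\rho=\mathbb E_0m_i^2$. Let $p_\pm$ be the densities of $u\pm s$. Then

$$
\rho=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le\pi^2s^2 .
$$

For the last step, the square root of the density of $u$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L_2$ norm $\pi^2/4$. The two densities differ by a shift of $2s$. It follows that $\mathrm e^{n\rho}\le N^{1/4}$.

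**Truncating the likelihood ratio.** Under $\mathbb P_0$, given $W$, the variables $\tilde z_i=z_i-m_i$ are independent and centered. The likelihood ratio of the sample under $\mathbb P_\nu$ is

$$
\prod_{i=1}^n\big(1+z_i\phi_\nu(x_i)\big)=\sum_{A\subset\{1,\dots,n\}}\ \prod_{i\in A}\tilde z_i\phi_\nu(x_i)\prod_{i\notin A}\big(1+m_i\phi_\nu(x_i)\big).
$$

Let $K_\nu$ be the sum of the terms with $|A|\le2$. If $|A|\ge3$, each monomial of $G$ omits some index of $A$, so $\mathbb E_0[G\prod_{i\in A}\tilde z_i\mid W]=0$. Therefore $\mathbb E_\nu G=\mathbb E_0[GK_\nu]$. In particular, $\mathbb E_0K_\nu=1$.

**Orthogonality.** Terms with different sets $A$ are orthogonal given $W$. Under $\mathbb P_0$, $x_i$ is independent of $(\tau_i,z_i)$. Also $\mathbb E_0m_i=0$ and $\mathbb E_0\tilde z_i^2=1-\rho$. With $\chi=\mathbb E[\phi_\nu\phi_{\nu'}]$, we obtain

$$
\mathbb E_0[K_\nu K_{\nu'}]=\sum_{l=0}^2\binom nl\big((1-\rho)\chi\big)^l(1+\rho\chi)^{n-l}.
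$$

This equals $1$ for $\nu\ne\nu'$, and is at most $n^2\mathrm e^{n\rho}$ for $\nu=\nu'$. The functions $K_\nu-1$ are thus orthogonal, with squared norms at most $n^2N^{1/4}$. Since

$$
\mathbb E_\nu G-\mathbb E_0G=\mathbb E_0\big[(G-\mathbb E_0G)(K_\nu-1)\big],
$$

Bessel's inequality concludes the proof. ∎

### E.2 Proof of Theorem 4.2

Fix $|\omega|\le\min\{\alpha,\frac12\}$. We may assume that $R_0(\omega)<\infty$. By (3), $|\mathcal F_\nu'-\mathcal F_0'|=\gamma(1-\omega)\ge\gamma/2$ for $\nu\ge1$. Hence

$$
\frac{\gamma^2}{12}\le(\mathcal F_\nu'-\mathbb E_\nu\hat g)^2+(\mathbb E_\nu\hat g-\mathbb E_0\hat g)^2+(\mathbb E_0\hat g-\mathcal F_0')^2 .
$$

The first term is at most $R_\nu(\omega)$. By Lemma E.1 and $n^2\le N^{3/4}$, the average of the second term over $\nu$ is at most $\operatorname{Var}_0\hat g$. This variance and the third term add up to $R_0(\omega)$, which proves the first claim.

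These values of $\omega$ fill a fraction $\min\{1,2\alpha/\sigma\}$ of $U$. Averaging over $U$ proves the second claim. ∎

### E.3 Proof of Theorem 4.3

**Separated minimizers.** We have $|s|\le\alpha\le\frac12$, $|s'|\le\sqrt\alpha$ and $|s''|\le1$. For $\nu\ge1$, equation (3) gives

$$
\mathcal F_\nu''=4+s'^2-(1-s)s''\in[\tfrac52,6],
\qquad
\mathcal F_\nu'(0)=-\sqrt\alpha .
$$

So the minimizer of $\mathcal F_\nu$ is at least $\sqrt\alpha/6$. The function $\mathcal F_0$ has second derivative $4$ and minimizer $0$.

**Indistinguishable answers.** On problem $\nu$, answer $\mathbb E_0G$ whenever this is admissible, and $\mathbb E_\nu G$ otherwise. Since $|s|\le\alpha$ everywhere, Lemma E.1 applies to every query. For one query, the answer $\mathbb E_0G$ is inadmissible for at most $n^6N^{1/4}\le N^{3/4}$ indices.

Fix the randomness of the algorithm and run it on problem $0$, with output $\hat\omega_0$. For at least $3N/4$ indices $\nu\ge1$, the run on problem $\nu$ is identical.

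**Conclusion.** If $\hat\omega_0\ge\sqrt\alpha/12$ with probability at least $\frac12$, the claim holds for $\nu=0$. Otherwise, draw $\nu$ uniformly from $\{1,\dots,N\}$. With probability at least $\frac12-\frac14$, the run on problem $\nu$ is identical and its output is below $\sqrt\alpha/12$. Some fixed $\nu$ therefore satisfies the claim. ∎

### E.4 Proofs of Corollary 4.4 and Remark 4.5

**Realizability.** For a set $A$ of $k$ coordinates and signs $(b_i)_{i\in A}$, the indicator that $x$ equals $b$ on $A$ is $(\sum_{i\in A}b_ix^{(i)}-k+1)_+$. It has norm at most $2k$ at every depth $L\ge2$. Hence any function $g$ of $k$ coordinates satisfies $\|g\|_{\mathcal B}\le2^{k+1}k\|g\|_\infty$.

For a problem in $\mathcal J$, all functions in (C) are bounded functions of $k$ coordinates. So (C) holds after enlarging $B$. By Appendix A and $\log n\le k\log d_x$, we have $\lambda=O(\delta)$. Thus $\lambda\le1$ if $C_1$ is large enough.

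**Part 1.** Apply Theorems 3.2 and 3.4 on $\mathcal G$. For every sample, $\hat{\mathcal F}'$ is bounded by Lemma B.2. Comparing $\hat a$ with $0$ gives $\|\hat a\|_n\le C$, so $\hat g_{\rm func}$ is bounded too. The complement of $\mathcal G$ therefore contributes $O(1/n)=O(\delta^2)$. Boundedness also gives the minimum with $1$.

**Part 2.** Let the $\phi_\nu$ be the $N=\binom{d_x}k$ products of $k$ distinct coordinates. Then $\gamma=1$ and $\log N\ge\log d_x$, and the hard problems belong to $\mathcal J$. Both inequalities follow from Theorem 4.2.

In these problems, the fitted values in (2) are a Lipschitz function of the label vector, which has a density given the inputs. This function is almost surely differentiable at the observed labels. So $\hat{\mathcal F}'$ is almost surely a parametric estimator.

**Part 3.** The bound $\sup|\hat{\mathcal F}-\mathcal F|\le C\lambda$ and strong convexity give the first claim.

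For the second, let $\mathcal L\ge1$ bound $\mathcal F''$. A projected gradient step of size $1/\mathcal L$ on $\mathcal F$ is a $(1-1/\mathcal L)$-contraction that fixes $\omega^\star$. By Theorem 3.4, the FuncID iterates satisfy

$$
|\omega_t-\omega^\star|\le2(1-1/\mathcal L)^t+C\lambda .
$$

The last claim is Theorem 4.3 with the same features. Its problems belong to $\mathcal J$ because (A) bounds at most two derivatives in $\omega$. The condition $\alpha\le\frac12$ holds if $C_1$ is large enough. ∎

**Remark 4.5.** Let $\Lambda$ be the $1$-periodic triangle wave with range $[-1,1]$, and put $K=\lceil n^{3/(d_x-1)}\rceil$. For $w\in\{1\}\times\{1,\dots,K\}^{d_x-1}$, set

$$
\phi_w(x)=(d_xK)^{-2}\Lambda(w^\top x).
$$

On $[0,1]^{d_x}$, the function $\Lambda(w^\top x)$ is a constant plus $O(d_xK)$ neurons, each of path norm $O(d_xK)$. So $\|\phi_w\|_{\mathcal B}=O(1)$, and (C) holds for the hard problems.

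Distinct vectors $w$ are not parallel, so the variables $w^\top x \bmod 1$ are pairwise independent and uniform. The $N=K^{d_x-1}\ge n^3$ features are therefore orthogonal, with $\gamma=(d_xK)^{-4}/3$. Theorem 4.2 with $\sigma=1$ gives the lower bound, and Theorem 3.4 gives the upper bound. ∎
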